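# An Elementary Proof that Differential Stackelberg Equilibria are Generic in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for learning in hierarchical games usually target points that satisfy strict second-order conditions. Fiez, Chasnov and Ratliff (2020) justified this by showing that, in a generic zero-sum game of class $C^q$ with $q\ge2$, every local Stackelberg equilibrium satisfies those conditions. Their proof uses jet transversality, Whitney stratification and the genericity of Morse functions. We give a short proof that uses none of these, nor Sard's theorem. Its key step is that a matrix has finitely many eigenvalues. As in the original argument, "local" means that the follower answers small deviations with small deviations, and we show that the theorem is false without this requirement. The same tools also give a short proof of saddle avoidance for Stackelberg learning when the vector field is $C^1$ and Lipschitz and the step size is small.

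## 1. Introduction

Adversarial training and generative modeling lead to zero-sum games in which one player commits to an action and the other responds. The costs are rarely convex or concave, so the natural solution concept is the local Stackelberg equilibrium (LSE), also called a local minimax point (Jin et al., 2020). Analyses of learning algorithms typically concern a narrower concept, the differential Stackelberg equilibrium (DSE), which is defined by strict second-order conditions (Wang et al., 2020; Fiez & Ratliff, 2020).

The main structural theorem of Fiez et al. (2020, Theorem 1) connects the two: in a generic zero-sum game, every LSE is a DSE. Their proof, the only one we know of, builds on earlier work on Nash equilibria (Ratliff et al., 2014; Mazumdar & Ratliff, 2019). It handles the full Hessian by citing the genericity of Morse functions. It handles the follower's Hessian by stratifying the singular symmetric matrices and applying jet transversality. That step needs three derivatives, so a further approximation argument covers $C^2$ costs.

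In single-agent optimization there is a classical shortcut: perturb the cost by a linear function and apply Sard's theorem (Milnor, 1965; Spingarn & Rockafellar, 1979). Jiang et al. (2025) use it in bilevel problems to make the follower's cost Morse for almost every action of the leader. It does not suffice at equilibria, since every linear perturbation of $x_1x_2$ has an LSE at which the follower's Hessian vanishes.

We add one more parameter, the coefficient of $\|x\|^2$. Quadratic perturbations are familiar in Morse theory, from squared distance functions and their focal points (Milnor, 1963, §6) and from Lerario (2011). The closest precedent for our use of this parameter is Muşat & Boumal (2025). They observe that, at each point, only finitely many step sizes make the Jacobian of gradient descent singular, and they then apply Fubini's theorem.

**Contributions.** We prove the genericity theorem in all dimensions and for all $2\le q\le\infty$, with an open and dense set of costs as in the original proof. The extra parameter shifts the spectra of both Hessians at once, so a single argument of a few lines replaces the Morse, stratification, transversality and approximation steps. Beyond calculus and linear algebra, it needs only Fubini's theorem and the fact that Lipschitz maps preserve null sets. It also gives a precise sense in which the exceptional games have measure zero.

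For completeness, we derive the zero-sum convergence guarantees that accompany the theorem in Fiez et al. (2020), under the hypotheses stated in Section 4. The ideas in that part are standard.

## 2. Preliminaries

This section fixes the class of games, the equilibrium concepts and the meaning of genericity.

### 2.1. Game Formalisms

Let $m=m_1+m_2$ and $f\in C^q(\mathbb R^m,\mathbb R)$ with $2\le q\le\infty$. In the game $(f,-f)$, the leader picks $x_1\in\mathbb R^{m_1}$ to minimize $f$, and the follower then picks $x_2\in\mathbb R^{m_2}$ to maximize $f$. Write $\nabla f=(D_1f,D_2f)$ and

$$H=\nabla^2f=\begin{bmatrix}A&B\\B^\top&C\end{bmatrix},\qquad S=A-BC^{-1}B^\top,$$

where $C=D_2^2f$. The Schur complement $S$ is defined wherever $C$ is invertible, and there $\det H=\det C\,\det S$. If $C<0$, completing the square gives

$$\max_{y}\ (v,y)^\top H\,(v,y)=v^\top Sv,\qquad\text{attained at } y=-C^{-1}B^\top v. \tag{1}$$

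### 2.2. Equilibrium Concepts

**Definition 1 (Local Stackelberg (LSE)).** A point $x^*$ is an LSE if

1. $x_2^*$ is a local maximizer of $f(x_1^*,\cdot)$, and
2. for each $\epsilon>0$, all $x_1$ sufficiently close to $x_1^*$ satisfy $\max_{\|x_2-x_2^*\|\le\epsilon}f(x_1,x_2)\ge f(x^*)$.

This is the local minimax property in the form given by Jin et al. (2020, Lemma 16).

Fiez et al. (2020, Definition 2) ask instead that $x^*$ be a Stackelberg equilibrium of the game restricted to a neighborhood $U_1\times U_2$. Their condition implies Definition 1 if the neighborhood can be taken arbitrarily small. It also does so for a single neighborhood, provided the follower has best responses in $U_2$ that tend to $x_2^*$ as $x_1\to x_1^*$. Their proof uses this last property when it identifies the best response with an implicit function.

Some such reading is necessary. Appendix D shows that the theorem fails on an open set of games if best responses may jump within a fixed $U_2$.

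**Definition 2 (Differential Stackelberg (DSE)).** A point $x^*$ is a DSE if $\nabla f(x^*)=0$, $C(x^*)<0$ and $S(x^*)>0$.

This is the zero-sum case of Definition 4 of Fiez et al. (2020). Indeed, if $r$ is defined implicitly by $D_2f(x_1,r(x_1))=0$, then the leader's cost $f(x_1,r(x_1))$ has gradient $D_1f$ and Hessian $A+B\,Dr=S$.

### 2.3. The Space of Games

We give $C^q(\mathbb R^m,\mathbb R)$ the strong (Whitney) topology, as Fiez et al. do. A neighborhood base at $f$ consists of the sets

$$\mathcal N(f;\ell,\varepsilon)=\{h\in C^q:\ |\partial^\sigma(h-f)(x)|<\varepsilon(x)\ \text{ for all } x \text{ and all } |\sigma|\le\ell\},$$

where $\ell\le q$ is finite and $\varepsilon:\mathbb R^m\to(0,\infty)$ is continuous. A property is *generic* if it holds on a countable intersection of open dense sets.

## 3. Genericity in Zero-Sum Games

Call $f$ *regular* if both $H$ and $C$ are invertible at every critical point of $f$. For $(a,t)\in\mathbb R^m\times\mathbb R$, let

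$$p_{a,t}(x)=a^\top x+\tfrac t2\|x\|^2 .$$

**Theorem 1 (Genericity).** *Let $2\le q\le\infty$. The regular functions form an open dense subset of $C^q(\mathbb R^m,\mathbb R)$. For regular $f$, the LSE (Definition 1) and the DSE of $(f,-f)$ coincide. In particular, all LSE of a generic zero-sum game are DSE.*

*Moreover, for every $f\in C^q(\mathbb R^m,\mathbb R)$, the function $f-p_{a,t}$ is regular for Lebesgue almost every $(a,t)$.*

The proof, given in Appendix B, starts with the last assertion. The pairs $(x,t)$ for which $t$ is an eigenvalue of $H(x)$ or $C(x)$ form a null set. The bad parameters $(a,t)$ are the image of that set under a $C^1$ map, so they form a null set too. Cutoff functions then give density, and Taylor's theorem identifies the equilibria.

The last assertion says that regular games are prevalent in the sense of Hunt et al. (1992).

## 4. Implications for Convergence

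Fix a timescale ratio $\tau\ge1$ and a step size $\gamma>0$. In a zero-sum game, the Stackelberg learning rule of Fiez et al. (2020) iterates $g(x)=x-\gamma\,\omega_\tau(x)$, where

$$\omega_\tau=P\,\nabla f,\qquad P=\begin{bmatrix}\tau^{-1}I&-\tau^{-1}BC^{-1}\\0&-I\end{bmatrix}.$$

The rule is defined wherever $C$ is invertible. A zero of $\omega_\tau$ is *hyperbolic* if no eigenvalue of $D\omega_\tau$ there has zero real part, and *stable* if all have positive real part.

The following results correspond to Corollary 1, Proposition 2, and Theorems 3 and 4 of Fiez et al. (2020). They are proved in Appendix C.

**Corollary 1.** *For $f\in C^2$, the stable zeros of $\omega_\tau$ are exactly the DSE. For regular $f$, and hence generically, all zeros are hyperbolic and the stable ones are exactly the LSE.*

**Theorem 2 (Local Rate).** *Let $x^*$ be a DSE of $f\in C^2$. With all matrices evaluated at $x^*$, put $\alpha=\min\{\lambda_{\min}(-C),\lambda_{\min}(S)/\tau\}$ and $\beta=\|H\|$. If $\gamma=\alpha/\beta^2$, then for all $x$ near $x^*$,*

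$$\|g^k(x)-x^*\|=O\big((1-\alpha^2/(2\beta^2))^k\big).$$

**Theorem 3 (Saddle Avoidance).** *Let $\omega:\mathbb R^m\to\mathbb R^m$ be $C^1$ and $L$-Lipschitz, and let $0<\gamma<1/L$. For almost every initial point, the iterates of $g=\mathrm{id}-\gamma\omega$ do not converge to a zero at which $D\omega$ has an eigenvalue with negative real part.*

*In particular, suppose that $f$ is regular and $\omega=\omega_\tau$ satisfies these hypotheses. Then, for almost every initial point, the limit of the iterates is a DSE whenever it exists.*

The field $\omega_\tau$ is $C^1$ on its domain when $q\ge3$. Fiez et al. state saddle avoidance for $q\ge2$, but their proof also uses a $C^1$ field. Regularity cannot be dropped from the last assertion: for $f=-x_2^2$, every orbit converges and there is no DSE.

## 5. Conclusion

A linear perturbation moves the critical points of a cost, and a multiple of $\|x\|^2$ shifts the spectrum of every principal block of its Hessian. These $m+1$ parameters suffice to make the local and differential Stackelberg equilibria of any $C^2$ zero-sum game coincide. We have not addressed genericity in general-sum games or stochastic updates.

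## A. Guide to the Appendix

**Appendix B.** The complete proof of Theorem 1, independent of the later appendices.

**Appendix C.** Proofs of the results in Section 4.

**Appendix D.** An example showing why the follower's response must be local.

## B. Proof of Genericity

We use two standard facts about Lebesgue measure on $\mathbb R^d$.

- **(N1)** A closed set that meets every line of a fixed direction in finitely many points is null. This follows from Fubini's theorem.
- **(N2)** A locally Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ sends null sets to null sets. In particular, so does every $C^1$ map $\mathbb R^d\to\mathbb R^d$.

**Lemma B.1.** *For $f\in C^2(\mathbb R^m,\mathbb R)$, the function $f-p_{a,t}$ is regular for almost every $(a,t)$.*

*Proof.* The set

$$Z=\{(x,t)\in\mathbb R^{m+1}:\ \det(H(x)-tI)\,\det(C(x)-tI)=0\}$$

is closed and contains at most $m+m_2$ points with any given $x$. By (N1), it is null.

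The function $f-p_{a,t}$ has gradient $\nabla f(x)-a-tx$ and Hessian $H(x)-tI$. So it fails to be regular exactly when $(a,t)$ lies in the image of $Z$ under the $C^1$ map

$$(x,t)\mapsto(\nabla f(x)-tx,\ t).$$

By (N2), this image is null. ∎

The next step is the usual patching argument with cutoff functions.

**Lemma B.2.** *The regular functions are open and dense in $C^q(\mathbb R^m,\mathbb R)$.*

*Proof.* For a nonempty closed set $K\subset\mathbb R^m$, let $\mathcal R(K)$ be the set of $f$ for which $H$ and $C$ are invertible at every critical point in $K$.

*Openness.* Let $\Sigma$ be the closed set of pairs $(0,M)\in\mathbb R^m\times\mathbb R^{m\times m}$ such that $M$ or its lower right $m_2\times m_2$ block is singular. For $f\in\mathcal R(K)$, put

$$\varepsilon(x)=\operatorname{dist}\big((\nabla f(x),H(x)),\Sigma\big)+\operatorname{dist}(x,K),$$

with distances taken in the entrywise maximum norm. This function is continuous and positive, and $\mathcal N(f;2,\varepsilon)\subset\mathcal R(K)$. Hence $\mathcal R(K)$ is open.

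*Density.* For $n\ge0$, let $K_n=\{x: n\le\|x\|\le n+1\}$. Choose a smooth $\chi_n$ that equals $1$ near $K_n$ and is supported within distance $1/3$ of $K_n$. Let $K_{\rm even}$ and $K_{\rm odd}$ be the unions of the even and of the odd shells. Both are closed.

Fix any $f$ and any neighborhood $\mathcal N(f;\ell,\varepsilon)$. By Lemma B.1, there are arbitrarily small $(a_n,t_n)$ for which $f-p_{a_n,t_n}$ is regular. Since $\chi_n$ has compact support, we can choose them so that $\chi_np_{a_n,t_n}\in\mathcal N(0;\ell,\varepsilon)$. For even $n$, the supports of the $\chi_n$ are disjoint and locally finite, so

$$h=f-\sum_{n\text{ even}}\chi_n\,p_{a_n,t_n}\ \in\ \mathcal N(f;\ell,\varepsilon).$$

Near each even shell, $h$ agrees with a regular function. Thus $h\in\mathcal R(K_{\rm even})$, and this set is dense. The same argument applies to $K_{\rm odd}$.

The regular functions are $\mathcal R(K_{\rm even})\cap\mathcal R(K_{\rm odd})$. As an intersection of two open dense sets, this set is open and dense. ∎

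The optimality conditions in the last lemma are due to Jin et al. (2020), and the short first-order argument also appears in Chen et al. (2026, Lemma 3). We include a full proof.

**Lemma B.3.** *If $f\in C^2$ is regular, then its LSE and DSE coincide.*

*Proof.* Normalize the point in question to $x^*=0$, with $f(0)=0$. All matrices are evaluated at $0$.

Suppose that $0$ is an LSE. Condition 1 of Definition 1 gives $D_2f(0)=0$ and $C\le0$. Fix $v\in\mathbb R^{m_1}$. By conditions 1 and 2, there are $s_n\downarrow0$ and $y_n\to0$ with

$$f(0,y_n)\le0\le f(s_nv,y_n).$$

The mean value theorem gives $v^\top D_1f(\theta_ns_nv,y_n)\ge0$ for some $\theta_n\in(0,1)$. In the limit, $v^\top D_1f(0)\ge0$. Since $v$ is arbitrary, $D_1f(0)=0$. Thus $0$ is a critical point, and regularity gives $C<0$ and $\det S\ne0$.

Take $\delta>0$ with $C+\delta I<0$, and put $z_n=(s_nv,y_n)$. For large $n$, Taylor's theorem and identity (1) for the matrix $H+\delta I$ give

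$$0\le2f(z_n)\le z_n^\top(H+\delta I)z_n\le s_n^2\,v^\top\big(A+\delta I-B(C+\delta I)^{-1}B^\top\big)v .$$

Dividing by $s_n^2$ and letting $\delta\downarrow0$ yields $v^\top Sv\ge0$. So $S$ is positive semidefinite and invertible. Hence $S>0$, and $0$ is a DSE.

Conversely, suppose that $0$ is a DSE. Condition 1 follows from $D_2f(0)=0$ and $C<0$. Condition 2 follows from $S>0$ and the expansion

$$f(v,-C^{-1}B^\top v)=\tfrac12v^\top Sv+o(\|v\|^2).\qquad∎$$

*Proof of Theorem 1.* Lemma B.2 gives openness and density, Lemma B.3 identifies the equilibria, and Lemma B.1 is the last assertion. ∎

*Remark.* Regularity is also generic in the coarser topology of $C^q$ convergence on compact sets. In that topology each $\mathcal R(K_n)$ is still dense, and it is open because $K_n$ is compact.

## C. Proofs of the Convergence Results

We use adapted norms. If a matrix $M$ has spectral radius less than $c$, then $|z|=\sum_{k\ge0}c^{-k}\|M^kz\|$ is a norm satisfying $|Mz|\le c|z|$.

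*Proof of Corollary 1.* The matrix $P$ is continuous and invertible on its domain. So the zeros of $\omega_\tau=P\nabla f$ are the critical points of $f$ at which $C$ is invertible. At such a point, $\omega_\tau$ is differentiable with Jacobian

$$J=PH=\begin{bmatrix}\tau^{-1}S&0\\-B^\top&-C\end{bmatrix}.$$

As Fiez et al. (2020) observed, the eigenvalues of $J$ are therefore those of the symmetric matrices $S/\tau$ and $-C$. They are real, and they are all positive exactly at a DSE. If $f$ is regular, they are nonzero, and the DSE are the LSE by Theorem 1. ∎

*Proof of Theorem 2.* We first show that $\operatorname{spec}(J)\subset[\alpha,\beta^2/\alpha]$. The lower bound is the definition of $\alpha$. Since $\alpha\le\|C\|\le\beta$, the eigenvalues of $-C$ are at most $\beta\le\beta^2/\alpha$.

Given a unit vector $v\in\mathbb R^{m_1}$, choose a unit vector $u\in\mathbb R^{m_2}$ with $C^{-1}B^\top v\in\mathbb Ru$. Let $G$ be the $2\times2$ matrix of the quadratic form $H$ on the orthonormal pair $(v,0),(0,u)$. Then $\|G\|\le\beta$ and $u^\top Cu\le-\alpha$, so (1) gives

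$$v^\top Sv=\max_{s\in\mathbb R}\ (1,s)^\top G\,(1,s)=\frac{\det G}{u^\top Cu}\le\frac{\beta^2}{\alpha}.$$

Since $\tau\ge1$, the eigenvalues of $S/\tau$ obey the same bound.

Put $\kappa=\alpha^2/\beta^2$. The spectrum of $Dg(x^*)=I-\gamma J$ lies in $[0,1-\kappa]$. In an adapted norm, $Dg(x^*)$ has operator norm at most $1-3\kappa/4$. Differentiability at $x^*$ then gives

$$|g(x)-x^*|\le(1-\kappa/2)\,|x-x^*|$$

on a small ball about $x^*$. Iterating this inequality proves the rate. ∎

The next proof follows the scheme of Lee et al. (2016) and Panageas & Piliouras (2017). In place of the center-stable manifold theorem, it uses only the classical cone estimate behind that theorem (see Hirsch et al., 1977), together with (N1).

*Proof of Theorem 3.* Let $x^*$ be a zero at which $D\omega$ has an eigenvalue with negative real part. Then $M=Dg(x^*)$ has an eigenvalue of modulus greater than $1$. Write $\mathbb R^m=E^u\oplus E^c$, where $E^u\ne\{0\}$ and $E^c$ are the invariant subspaces for the eigenvalues of modulus $>1$ and $\le1$.

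Adapted norms for $(M|_{E^u})^{-1}$ and $M|_{E^c}$ give constants $1<\nu<\mu$ such that $|Mz|\ge\mu|z|$ on $E^u$ and $|Mz|\le\nu|z|$ on $E^c$. For $z=z^u+z^c$, set

$$|z|=|z^u|+|z^c|,\qquad Q(z)=|z^u|-|z^c|.$$

Since $g$ is $C^1$, the map $g-M$ is $\frac{\mu-\nu}2$-Lipschitz in this norm on some closed ball $V$ about $x^*$. For $x,y\in V$ and $z=x-y$, it follows that

$$Q\big(g(x)-g(y)\big)\ \ge\ \mu|z^u|-\nu|z^c|-\tfrac{\mu-\nu}2|z|\ =\ \tfrac{\mu+\nu}2\,Q(z).$$

Let $W$ be the closed set of points whose entire forward orbit lies in $V$. If two distinct points of $W$ differed by a vector in $E^u$, then $Q$ of the difference of their iterates would tend to infinity. This is impossible because $V$ is bounded. By (N1), $W$ is null.

Next, $\|g(x)-g(y)\|\ge(1-\gamma L)\|x-y\|$, so $g$ has a Lipschitz inverse on its image. By (N2), every set $g^{-k}(W)$ is null.

The interiors of countably many balls $V$ cover all zeros of the kind considered. An orbit converging to such a zero eventually stays in one of these balls. Its initial point therefore lies in one of countably many null sets $g^{-k}(W)$. This proves the first assertion.

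For the second, any limit of the iterates is a zero of $\omega_\tau$. By Corollary 1, if that zero is not a DSE, its Jacobian has an eigenvalue with negative real part. ∎

## D. Why Must the Follower's Response Be Local?

Jin et al. (2020) showed that a minimax point with two tied best responses need not be a critical point. The following variant of their example persists under perturbation.

**Proposition D.1.** *There is a nonempty open set of $f\in C^q(\mathbb R^2,\mathbb R)$ for which the game restricted to $(-1,1)\times(-2,2)$ has a Stackelberg equilibrium that is not a DSE.*

*Proof.* Let $f_0=x_1x_2-(x_2^2-1)^2$. Take any $f$ with $|f-f_0|<1/10$ and $|D_1f-x_2|<1/10$ on $[-1,1]\times[-2,2]$. These conditions define an open set containing $f_0$.

The function $\phi(x_1)=\max_{|x_2|\le2}f(x_1,x_2)$ is continuous, and $\phi(0)<1/10$. Taking $x_2=\pm1$ shows that $\phi(x_1)>|x_1|-1/10$. Hence $\phi$ attains its minimum over $[-1,1]$ at an interior point $x_1^*$.

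If $|x_2|\le1/2$ or $|x_2|=2$, then $f(x_1,x_2)<|x_1|-1/10$. So every best response satisfies $1/2<|x_2|<2$.

Let $x_2^*$ be a best response to $x_1^*$. Then $x^*$ is a Stackelberg equilibrium on the open rectangle. But $|D_1f(x^*)|>2/5$, so $x^*$ is not a DSE. ∎

Countable intersections of open dense sets are dense in the strong topology (Hirsch, 1976, Chapter 2, §4). Proposition D.1 therefore rules out a version of Theorem 1 for arbitrary fixed neighborhoods.
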